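# Min Sum Set Cover with Alternative Setups: The Exponent in the Number of Sets Is 1/3 under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Precedence-Constrained Min Sum Set Cover (PCMSSC), a set waits for all of its prerequisites. We study the next level of AND/OR scheduling, where a prerequisite can be met by any one of several *setup* jobs. Let $m$ be the number of sets, not counting setups, and let $N$ be the input size.

We give a deterministic $O(m^{1/3}\log^2N)$-approximation and prove that its exponent is optimal. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $m^{1/3-\varepsilon}$, even when $N$ is quasi-polynomial in $m$. The same threshold holds for Minimum Monotone Satisfying Assignment of depth four, with $m$ the number of lower AND gates. There the previous lower bound was $m^{1/4-\varepsilon}$, under an average-case conjecture.

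For PCMSSC itself we obtain ratio $m^{15/46}\operatorname{polylog}N$. Hence, under the same hypothesis, alternatives make the problem harder by a polynomial factor. The exact exponent of PCMSSC remains open.

**Keywords and phrases** min sum set cover, AND/OR precedence constraints, hardness of approximation, polynomial method

## 1 Introduction

McClintock, Mestre and Wirth [18] introduced PCMSSC and gave an $O(\sqrt m)$-approximation. They also proved hardness $m^{1/12-\varepsilon}$ under the Planted Dense Subgraph Conjecture. They placed the problem inside AND/OR scheduling, but noted that the worst-case hardness known there uses more alternations than PCMSSC has. We determine the approximability of the problem with one further alternation, and show that this alternation matters.

**Problem definition.** An instance of ALTERNATIVE-SETUP MIN SUM SET COVER (ASMSSC) consists of:

- a family $\mathcal F$ of $m$ sets that covers a universe of $n$ items, with an acyclic relation $\prec$ on $\mathcal F$;
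- a collection of *setups*, which cover nothing and have no prerequisites;
- for each set, a list of *requirements*, each a non-empty collection of setups.

Sets and setups are both *jobs*, and each takes one unit of time. A schedule is an ordering of the jobs that obeys $\prec$ and places each set after at least one setup from each of its requirements. The objective is the sum, over the items, of the position of the first set containing the item. With no setups this is PCMSSC.

Throughout, $N$ is the input size and $\tilde O,\tilde\Omega$ hide powers of $\log N$. The parameter $m$ does not count setups, just as the usual parameter for Red-Blue Set Cover does not count red elements.

### 1.1 Application

Think of sets as software tests and items as faults. A test may depend on a capability, such as a populated database or a running service, and not on one particular earlier step. Several fixtures may supply that capability, and one fixture may supply several capabilities. The tester must then choose the fixtures together with the order of the tests.

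### 1.2 Theoretical context

The covering counterpart of PCMSSC is Red-Blue Set Cover, which is Minimum Monotone Satisfying Assignment of depth three ($\mathrm{MMSA}_3$). The counterpart of ASMSSC is $\mathrm{MMSA}_4$: satisfy an AND-OR-AND-OR circuit with as few true variables as possible.

Chlamtáč, Makarychev and Vakilian [6] obtain ratio $\tilde O(m^{1/3})$ for the first problem and $\tilde O(N^{1/3})$ for the second. Their lower bound, which applies to both, is $m^{1/4-\varepsilon}$ under the hypergraph Dense versus Random conjecture [5].

**Key sub-problem definition.** A *block* is a collection of jobs that can form a prefix of a schedule. Its *density* is the number of items it covers divided by its size. MAX-DENSITY BLOCK (MDB) asks for a densest block.

### 1.3 Our results

▶ **Theorem 1.** *ASMSSC has a deterministic polynomial-time $O(m^{1/3}\log^2N)$-approximation.*

▶ **Theorem 2.** *Assume the randomized Exponential Time Hypothesis (ETH), and fix $\varepsilon>0$. No randomized polynomial-time algorithm approximates ASMSSC within $m^{1/3-\varepsilon}$. This holds even if $\prec$ is empty and $N\le 2^{(\log m)^5}$.*

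On these hard instances $\log N$ is polylogarithmic in $m$, so the two theorems match up to the $\varepsilon$ in the exponent. Corollary 14 gives the same conclusion for $\mathrm{MMSA}_4$.

▶ **Theorem 3.** *If every requirement consists of a single setup, and in particular for PCMSSC, there is a deterministic polynomial-time $\tilde O(m^{15/46})$-approximation.*

Since $15/46<1/3$, the two levels have different exponents under randomized ETH. Theorem 2 is our main contribution. It needs alternatives, and gives no lower bound for PCMSSC itself.

## 2 Reduction to Max-Density Block

After scheduling a block, delete its jobs, the items it covers and the requirements it meets. What remains is again an instance of ASMSSC. We can therefore apply an algorithm for MDB repeatedly and concatenate the blocks. The analysis is that of [10, 18]; see also [13].

▶ **Lemma 4.** *An $\alpha$-approximation for MDB gives a $4\alpha$-approximation for ASMSSC.*

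**Proof.** Let $B_i$ be the $i$th block, and let $n_i$ items be uncovered just before it. Our cost is at most $\sum_i n_i|B_i|$. Let $h(s)$ be the first time at which a fixed optimal schedule leaves at most $s$ items uncovered. Then $h$ is non-increasing and $\mathrm{OPT}=\int_0^n h(s)\,ds$.

Take the optimal prefix of length $h(n_i/2)$ and remove the jobs we have already scheduled. The result is a block of the current instance, and it covers at least $n_i/2$ of the remaining items. Hence
$$n_i|B_i|\le 2\alpha\,(n_i-n_{i+1})\,h(n_i/2)\le 4\alpha\int_{n_{i+1}/2}^{n_i/2}h(s)\,ds .$$
Summing over $i$ proves the lemma. ◀

## 3 Algorithms for Max-Density Block

The *demands* of a set $j$ are the requirements of $j$ and of its ancestors, together with the singletons $\{j'\}$, where $j'$ is $j$ or an ancestor of $j$. A *solution* is a family $\mathcal A$ of sets with a collection of jobs that hits every demand of $\mathcal A$. Its *price* is the number of these jobs divided by the number of items that $\mathcal A$ covers.

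Every block is a solution. Conversely, the jobs of a solution include a block containing $\mathcal A$. It therefore suffices to approximate the minimum price.

A *$(k,o,\beta)$-witness* is a family $S$ of $k$ sets such that

- at most $o$ jobs suffice to hit all demands of $S$, and
- each member has $\beta$ *reserved* items, with no item reserved for two members.

Its *nominal price* is $o/(k\beta)$. A sub-family of a witness is a witness with the same $o$ and $\beta$.

Some witness has nominal price within $O(\log N)$ of the minimum price. To see this, assign each item covered by an optimal solution to one of its sets. Group the sets by the number of items they receive, rounded down to a power of two, and keep the group with the most items.

Our algorithms try every value of each unknown parameter and keep the best solution. There are always polynomially many choices.

### 3.1 Arbitrary requirements

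We call any sub-family $\mathcal L\subseteq\mathcal F$ a *list*. The next lemma either finds a cheap solution or finds a weighting concentrated on the witness. It is a linear-programming version of the high-degree/low-degree argument of [6].

▶ **Lemma 5.** *Let $\mathcal L$ be a list of $\ell$ sets containing a $(k,o,\beta)$-witness $S$, and let $A\ge1$ be an integer. In polynomial time we can compute a solution and polynomially many vectors $w\in[0,1]^{\mathcal L}$ such that one of the following holds.*

1. *The solution has price $O(A\log N)\cdot o/(k\beta)$.*
2. *One of the vectors has $w(\mathcal L)\le \ell/k$ and $w(S)>A$.*

**Proof.** Put $\rho=2Ao/k$. Let $v$ range over jobs, and consider the following program in non-negative variables:
$$\min\ \frac{\ell}{k}\sum_v y_v+\sum_{j\in\mathcal L}\Big(\rho s_j+\sum_v y_{jv}\Big)$$
$$\text{subject to}\quad s_j+\sum_{v\in e}(y_v+y_{jv})\ge1\quad\text{for each }j\in\mathcal L\text{ and each demand }e\text{ of }j.$$
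The dual has a variable $z_{je}\ge0$ for each constraint. Writing $z(j,v)=\sum_{e\ni v}z_{je}$, its constraints are
$$\sum_e z_{je}\le\rho,\qquad z(j,v)\le1,\qquad \sum_j z(j,v)\le \ell/k .$$

Take optimal solutions to both. Setting every $s_j=1$ is feasible, so $\sum_v y_v\le\rho k$. Also $\sum_v y_{jv}\le\rho$ for every $j$, since otherwise it would be cheaper to replace these variables by $s_j=1$.

Suppose at least $k/2$ members of $S$ have $s_j=0$. Among all sets with $s_j=0$, choose at most $k$ by the greedy algorithm for maximum coverage. They cover $\Omega(k\beta)$ items. The vector $y$ plus their individual vectors $(y_{jv})_v$ is a fractional hitting set for their demands, of weight at most $2\rho k$. The greedy hitting set therefore has size $O(\rho k\log N)$, giving outcome 1.

Otherwise, complementary slackness gives $\sum_e z_{je}=\rho$ for more than $k/2$ members of $S$. Let $O$ be a hitting set for the demands of $S$, with $|O|\le o$. Then
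$$\sum_{v\in O}\sum_{j\in S}z(j,v)\ \ge\ \sum_{j\in S}\sum_e z_{je}\ >\ k\rho/2=Ao .$$
So for some job $v$, the vector $w_j=z(j,v)$ gives outcome 2. ◀

▶ **Claim 6.** *Let $w\in[0,1]^{\mathcal L}$ have $w(S)\ge a>0$ and $w(\mathcal L)\le b$. Then some level set $\mathcal L_\tau=\{j:w_j\ge\tau\}$ contains $k'\ge a/2$ members of $S$ and has $|\mathcal L_\tau|/k'\le 2b/a$.*

**Proof.** The integral of $|S\cap\mathcal L_\tau|-\frac a{2b}|\mathcal L_\tau|$ over $\tau\in(0,1]$ is at least $a/2$. Choose $\tau$ at which the integrand is at least $a/2$. ◀

▶ **Lemma 7.** *Given a list of $\ell$ sets that contains a $(k,o,\beta)$-witness, we can find in polynomial time a solution of price*
$$O(\log N)\cdot\min\{\ell/k,\ \ell^{1/3}\}\cdot\frac{o}{k\beta}.$$

**Proof.** With $A=\lceil\ell/k\rceil$, outcome 2 of Lemma 5 is impossible. This gives the first bound.

For the second, take $A=\lceil\ell^{1/3}\rceil$. Outcome 1 suffices. In outcome 2, Claim 6 gives a list of $\ell'$ sets containing $k'\ge A/2$ members of the witness, with $\ell'/k'\le 2\ell/(kA)$. On this list the first bound gives price
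$$O(\log N)\,\frac{\ell'}{k'}\cdot\frac{o}{k'\beta}\ \le\ O(\log N)\,\frac{4\ell}{A^2}\cdot\frac{o}{k\beta}.\qquad ◀$$

Theorem 1 follows from Lemma 7, applied to $\mathcal F$, and Lemma 4.

### 3.2 Requirements without alternatives

Now every demand is a single job. Let $R(j)$ be the collection of jobs that $j$ needs. A good solution containing $j$ must contain all of $R(j)$, and this lets us pass from one short list to another, as in log-density algorithms [4, 5].

**Proof of Theorem 3.** Put $g=m^{1/46}$ and $A=g^{15}$, so that $m=A^3g$. Fix a $(k,o,\beta)$-witness. The *loss* of a solution is its price divided by $o/(k\beta)$. By Lemma 4, it suffices to achieve loss $\tilde O(A)$.

**Bounding the degrees.** This step follows [6]. Start with $P=\varnothing$, and let $r$ run down through the powers of two from $2^{\lceil\log_2N\rceil}$ to $1$. At stage $r$, let $\mathcal L_r$ consist of the sets with $|R(j)\setminus P|\le r$. Add to $P$ every job outside $P$ that is needed by more than $mr/(Ao)$ sets of $\mathcal L_r$. Each stage adds at most $Ao$ jobs.

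Assign a set $j$ to the first stage $r$ after which $|R(j)\setminus P|>r/2$. Then $j\in\mathcal L_r$. A set that is never assigned ends with $R(j)\subseteq P$. If half of the witness is of this kind, buying $P$ gives loss $\tilde O(A)$.

Otherwise, losing a factor $O(\log N)$ in $k$, we may assume that the whole witness is assigned to one stage $r$. Fix this $r$, the list $\mathcal L=\mathcal L_r$, and the value of $P$ after that stage.

We may now treat the jobs of $P$ as free. To justify this, run the procedure below repeatedly on the uncovered items, and keep the best initial sequence of its solutions, together with $P$. While fewer than $k\beta/4$ items are covered, at least $k/2$ members of the witness retain $\beta/2$ reserved items each. So each of these runs has loss $\tilde O(A)$. Once $k\beta/4$ items are covered, paying for $P$ adds only $\tilde O(A)$ to the loss.

So delete $P$, and again write $S,k,\beta$ for the current witness and its parameters. Put $\rho=Ao/k$ and $\Gamma=r/\rho$. We have:

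- every set of $\mathcal L$ needs at most $r$ jobs, and every member of $S$ needs more than $r/2$;
- every job is needed by at most $D=\Gamma m/k$ sets of $\mathcal L$.

If $\Gamma\le1$, a single member of $S$ has loss at most $A$. Assume $\Gamma>1$.

**The first list.** Call a job *heavy* if at least $A/2$ members of $S$ need it. The other jobs account for at most $oA/2=k\rho/2$ incidences with $S$. Hence the family $S_0$ of members that need at most $\rho$ non-heavy jobs has $|S_0|\ge k/2$.

Some job $v$ is needed by $k'\ge kr/(4o)=\Gamma A/4$ members of $S_0$. Let $K$ consist of all sets in $\mathcal L$ that need $v$, so $|K|\le D$. Applied to $K$, the two bounds of Lemma 7 give losses
$$\tilde O\big(k|K|/k'^2\big)=\tilde O(Ag/\Gamma)\qquad\text{and}\qquad \tilde O\big(k|K|^{1/3}/k'\big)=\tilde O\big((k^2g/\Gamma^2)^{1/3}\big).$$
We are finished unless
$$\Gamma<g\qquad\text{and}\qquad k>\Gamma A^{3/2}g^{-1/2}.\tag{1}$$

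Put $\theta=\Gamma|K|/k'=O(\Gamma m/(kA))$. Call a job *popular* if more than $\theta$ sets of $K$ need it. There are at most $|K|r/\theta=\rho k'$ popular jobs.

Suppose at least half of the members of $K\cap S_0$ need at most $2\rho$ unpopular jobs each. Greedily choose at most $k'$ sets of $K$ with this property. They need at most $3\rho k'$ jobs and cover $\Omega(k'\beta)$ items, so the loss is $O(A)$.

**The second list.** Otherwise there are at least $k'\rho/2$ incidences between $K\cap S_0$ and jobs that are both heavy and unpopular. For some power of two $\theta'\le\theta$, a number $\tilde\Omega(k'\rho)$ of these incidences involve
$$J=\{\text{jobs needed by at least }\theta'\text{ and fewer than }2\theta'\text{ sets of }K\}.$$
Thus $J$ contains $\tilde\Omega(k'\rho/\theta')$ heavy jobs, while $|J|\le|K|r/\theta'=\theta k'\rho/\theta'$.

For $j\in\mathcal L$, put $w_j=|R(j)\cap J|/r\le1$. Then
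$$w(S)=\tilde\Omega\Big(\frac{k'A}{\theta'\Gamma}\Big),\qquad w(\mathcal L)\le\frac{\theta k'D}{\theta'\Gamma}.$$
By Claim 6, some level set has $\ell''$ sets, of which $k''$ belong to $S$, where
$$k''=\tilde\Omega(A^2/\theta)=\tilde\Omega\Big(\frac k{\Gamma g}\Big),\qquad \frac{\ell''}{k''}=\tilde O\Big(\frac{\theta D}A\Big)=\tilde O\Big(\frac{\Gamma^2m^2}{k^2A^2}\Big).$$
Apply Lemma 7 to this list. By (1), the cube of the loss is
$$\tilde O\Big(\frac{k^3\ell''}{k''^3}\Big)=\tilde O\Big(\frac{\Gamma^4g^4A^4}k\Big)\le\tilde O\big(g^{15/2}A^{5/2}\big)=\tilde O(A^3).\qquad ◀$$

## 4 Hardness of approximation

Randomized ETH implies that no bounded-error algorithm decides 3-colourability of $\nu$-vertex graphs of maximum degree four in time $2^{o(\nu)}$ [7, 15]. We reduce from this problem.

The items will be the $Q^2$ points of a plane over a field of order $Q$. A setup describes an algebraic proof of colourability, with its low-order derivatives, along one line. A set is a point together with one of $Q$ hash values for these derivatives. Hashing keeps the number of sets at $Q^3$, however long the descriptions are.

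A colouring lets us use one description per line. We will show that a schedule using somewhat fewer than $Q^2$ descriptions forces them to satisfy a common system of differential equations. Solving that system yields a proof of colourability.

**Choosing parameters.** Fix an integer $t\ge\max\{4,3/\varepsilon\}$ and put $\kappa=4t+1$. Hidden constants may depend on $t$, and $\nu$ is sufficiently large. Choose a prime $p=\Theta(2^{\nu^{1/5}})$. Let $Q=p^t$ and $\mathbb F=\mathbb F_Q$.

### 4.1 Colouring as a system of identities

We first place the graph on a square grid. Split a greedy 5-colouring into $O(\sqrt\nu)$ independent sets, each of size at most $\lceil\sqrt\nu\rceil$. These are the *rows*. Greedily give each edge one of $8\lceil\sqrt\nu\rceil$ *columns*, so that edges meeting a common row get different columns.

Each end of an edge now has its own cell, given by the row of the vertex and the column of the edge. A proper colouring amounts to giving the cells values in $\{0,1,2\}$, such that cells of the same vertex agree and the two cells of an edge differ.

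Index rows and columns by elements of $H^2$, where $H\subseteq\mathbb F$ has size $h=O(\nu^{1/4})$. We use six variables $z=(z_1,\dots,z_6)=(a,b,c)$, where each of $a,b,c$ is a pair. Let $\mathrm{Row}$ and $\mathrm{Col}$ be the polynomials of individual degree less than $h$ that interpolate the following indicators on $H^6$:

- $\mathrm{Row}(a,b,c)=1$ if cells $(a,b)$ and $(a,c)$ belong to the same vertex;
- $\mathrm{Col}(a,b,c)=1$ if cells $(a,b)$ and $(c,b)$ are the two ends of an edge.

Let $Z(x)=\prod_{\eta\in H}(x-\eta)$. A tuple $f=(f_1,\dots,f_{25})$ of polynomials is *admissible* if each has total degree at most $d=22h$, and $f_1,f_2,f_3$ use only the variables $(a,b)$, $(a,c)$ and $(c,b)$, respectively. Consider the identities
$$\begin{aligned}
f_1-f_2&=(b_1-c_1)f_4+(b_2-c_2)f_5,\\
f_1-f_3&=(a_1-c_1)f_6+(a_2-c_2)f_7,\\
f_1(f_1-1)(f_1-2)&=\textstyle\sum_{i=1}^6Z(z_i)f_{7+i},\\
\mathrm{Row}\cdot(f_1-f_2)&=\textstyle\sum_{i=1}^6Z(z_i)f_{13+i},\\
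\mathrm{Col}\cdot\big((f_1-f_3)^2-1\big)\big((f_1-f_3)^2-4\big)&=\textstyle\sum_{i=1}^6Z(z_i)f_{19+i}.
\end{aligned}\tag{2}$$
For admissible $f$, both sides of each identity have degree at most $5d$.

▶ **Lemma 8.** *The graph is 3-colourable if and only if some admissible tuple satisfies (2).*

**Proof.** Suppose (2) holds, and write $C=f_1$. Put $c=b$ in the first identity and $c=a$ in the second. This shows that $f_2=C(a,c)$ and $f_3=C(c,b)$. The remaining right-hand sides vanish on $H^6$. So $C$ gives the cells values in $\{0,1,2\}$ that agree and differ as required.

Conversely, interpolate a colouring of the cells by a polynomial $C$ of individual degree less than $h$, giving unused cells the value zero. Put $f_1=C(a,b)$, $f_2=C(a,c)$ and $f_3=C(c,b)$. Division by $b_i-c_i$ and by $a_i-c_i$ supplies $f_4,\dots,f_7$.

The last three left-hand sides have degree at most $22h$ and vanish on $H^6$. Dividing one of them by $Z(z_1),\dots,Z(z_6)$ leaves a remainder of individual degree less than $h$ that vanishes on $H^6$. This remainder is zero [1], and the quotients have degree at most $d$. ◀

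### 4.2 The instance

Embed the plane $\mathbb F^2$ in $\mathbb F^6$ by
$$\iota(X,Y)=(X,X^p,X^{p^2},\,Y,Y^p,Y^{p^2}).$$
We also write the six coordinates as $(X_0,X_1,X_2,Y_0,Y_1,Y_2)$. The image of a line $L:\ Y=\lambda X+\gamma$ lies in the three-dimensional flat
$$\Phi_L=\{Y_i=\lambda^{p^i}X_i+\gamma^{p^i}\ \text{ for } i=0,1,2\},$$
which we parametrize by $X_0,X_1,X_2$. The purpose of the embedding is that any $p^3$ points of $L$ determine a low-degree polynomial on all of $\Phi_L$.

▶ **Claim 9.** *If $G(X_0,X_1,X_2)$ has degree less than $p$, and $G(X,X^p,X^{p^2})=0$ for at least $p^3$ values $X\in\mathbb F$, then $G=0$.*

**Proof.** The substitution takes distinct monomials to distinct powers of $X$, all with exponent less than $p^3$. ◀

The *jet* of an admissible tuple $f$ is the vector of all derivatives $\partial^\mu f_i$ of order $|\mu|\le\kappa$, taken in the variables that $f_i$ is allowed to use. It has a constant number $M$ of coordinates.

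Fix $p^4$ slopes, and consider the $p^4Q$ lines with these slopes. A *view* on such a line $L$ is the restriction to $\Phi_L$ of the jet of an admissible tuple that satisfies (2) identically on $\Phi_L$. The tuple need not satisfy (2) elsewhere. A view $\omega$ gives each point $\xi\in L$ a *label* $\omega(\xi)\in\mathbb F^M$, namely its value at $\iota(\xi)$.

A view consists of $M$ trivariate polynomials of degree at most $d$. So the number of views is at most
$$p^4Q\cdot Q^{M(d+1)^3}=2^{O(\nu^{3/4+1/5})}=2^{O(\nu^{19/20})}.$$
They can be listed in time $2^{O(\nu^{19/20})}$. Indeed, the restricted jets form the image of an explicit linear map, which we enumerate, and (2) on $\Phi_L$ can be checked from the restriction alone.

For each $\xi\in\mathbb F^2$, choose an independent uniformly random function $\chi_\xi:\mathbb F^M\to\mathbb F$. The instance is as follows.

- The items are the points of $\mathbb F^2$.
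- The sets are indexed by pairs $(\xi,\varphi)\in\mathbb F^2\times\mathbb F$. Set $(\xi,\varphi)$ covers only $\xi$, and $\prec$ is empty.
- There are $Q$ disjoint *copies* of the following system of setups and requirements. Every view is a setup. For each of the $p^4$ slopes, set $(\xi,\varphi)$ has one requirement. It consists of the views $\omega$ on the line of that slope through $\xi$ with $\chi_\xi(\omega(\xi))=\varphi$, and of one *private* setup that occurs in no other requirement.

Private setups ensure feasibility. The copies make setups expensive relative to sets. We have $m=Q^3$, so $\log m=\Theta(\nu^{1/5})$ and $\log N=O(\nu^{19/20})\le(\log m)^5$.

**Colourable graphs.** Let $f$ satisfy (2). In each copy, schedule the view of $f$ on every line. All these views through $\xi$ give it the same label $u$, so we can then schedule $(\xi,\chi_\xi(u))$. Every item is covered by time $p^4Q^2+Q^2$, and
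$$\mathrm{OPT}\le 2p^4Q^4.\tag{3}$$

### 4.3 From agreeing views to a colouring

A *net* consists of a non-empty set $\Xi\subseteq\mathbb F^2$, a label $u_\xi\in\mathbb F^M$ for each $\xi\in\Xi$, and a collection of views, subject to the two conditions below. Say that a view $\omega$ *agrees at* $\xi$ if its line contains $\xi$ and $\omega(\xi)=u_\xi$.

- Each view in the collection agrees at $p^3$ or more points of $\Xi$.
- At each point of $\Xi$, views in the collection with $p^3$ or more different slopes agree.

The quantity $p^3=Q^{3/t}$ is an arbitrarily small power of $Q$. Even this little agreement suffices.

▶ **Lemma 10.** *If a net exists, then the graph is 3-colourable.*

The proof uses the following claim, which expresses the derivatives of some order through derivatives of lower order.

▶ **Claim 11.** *In every net there are a point $\xi^*\in\Xi$ and orders $s_1,\dots,s_{25}\in\{1,\dots,\kappa\}$ with the following property. For each $i$ and each jet coordinate $x$ of $f_i$ of order $s_i$, there is a polynomial $G_x$ such that:*

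1. *$G_x$ involves only $x$ and jet coordinates of $f_i$ of order less than $s_i$;*
2. *$\partial G_x/\partial x$ is non-zero at $u_{\xi^*}$;*
3. *$G_x\circ\omega$ is the zero polynomial for every view $\omega$ of the net that agrees at $\xi^*$.*

**Proof of Lemma 10.** Let $z^*=\iota(\xi^*)$ and fix $i$. Take a view of the net that agrees at $\xi^*$. Let $L$ be its line and $f$ a tuple defining it. For a vector $v$ parallel to $\Phi_L$, consider
$$U(\tau)=\big(\partial^\mu f_i(z^*+\tau v)\big)_{|\mu|<s_i}.$$
Its initial value $U^*=U(0)$ is part of $u_{\xi^*}$, and so does not depend on the view.

Let $x$ be a coordinate of $f_i$ of order $s_i$. By Claim 11 and the formal implicit function theorem, the equation $G_x=0$ has a unique power-series solution $x=\Psi_x(U-U^*)$ whose constant term is the one given by $u_{\xi^*}$. By part 3 of the claim and the uniqueness in Hensel's lemma, the value of coordinate $x$ at $z^*+\tau v$ is $\Psi_x(U(\tau)-U^*)$.

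The chain rule now gives
$$U'(\tau)=\sum_q v_q\,F_q\big(U(\tau)-U^*\big).\tag{4}$$
Here $q$ ranges over the variables allowed in $f_i$. Each $F_q$ is a vector of power series that depends on neither the view nor $v$.

Compare coefficients of $\tau^{e-1}$ in (4), for $e=1,\dots,d$. We may divide by $e$ because $d<p$. By induction, the coefficient of $\tau^e$ in $U$ is a vector of homogeneous polynomials of degree $e$ in the allowed coordinates of $v$. These polynomials are the same for every view agreeing at $\xi^*$.

Let $T_{i,e}(v)$ be the entry for $\mu=0$, with $T_{i,0}$ the corresponding entry of $U^*$. Define
$$\hat f_i(z^*+v)=\sum_{e=0}^dT_{i,e}(v).$$
Doing this for every $i$ gives an admissible tuple $\hat f$.

Since $f_i$ has degree at most $d$, setting $\tau=1$ shows that $f_i=\hat f_i$ at every point of $\Phi_L$. As $d<Q$, the two restrictions are equal as polynomials. Hence $\hat f$ satisfies (2) identically on flats through $z^*$ of at least $p^3$ different slopes.

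Let $E(X_0,X_1,X_2,Y_0,Y_1,Y_2)$ be the difference between the two sides of one identity in (2) for $\hat f$, with the origin moved to $z^*$. It has degree at most $5d<p$. Introduce variables $\Lambda_0,\Lambda_1,\Lambda_2$, and expand
$$E(X_0,X_1,X_2,\Lambda_0X_0,\Lambda_1X_1,\Lambda_2X_2)$$
in monomials in $X_0,X_1,X_2$. Each coefficient is a polynomial in the $\Lambda_i$ of degree less than $p$. It vanishes at $(\lambda,\lambda^p,\lambda^{p^2})$ for at least $p^3$ slopes $\lambda$, so it is zero by Claim 9.

The substitution $Y_i=\Lambda_iX_i$ is injective on monomials, so $E=0$. Thus $\hat f$ satisfies (2), and Lemma 8 applies. ◀

**Proof of Claim 11.** Put $\Delta=\lceil\sqrt p\,\rceil$. We maintain a non-empty set $\Xi'\subseteq\Xi$, initially $\Xi$, and mark jet coordinates as *solved*. For each $i$ in turn, repeat the following step while $f_i$ has an unsolved coordinate of every order $1,\dots,\kappa$.

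Choose one unsolved coordinate of $f_i$ of each of these orders. There are $\Delta^\kappa>Q^2\ge|\Xi'|$ monomials in these coordinates with individual degree less than $\Delta$. So some non-zero linear combination of them vanishes at $u_\xi$ for all $\xi\in\Xi'$. Choose such a polynomial $G$ of least total degree.

Since $\Xi'$ is non-empty, $G$ is not constant. Let $x$ be the coordinate of highest order that occurs in $G$. As $\Delta<p$, the derivative $\partial G/\partial x$ is a non-zero polynomial. By the minimality of $G$, it does not vanish on all the labels of $\Xi'$. Put $G_x=G$, mark $x$ as solved, and keep in $\Xi'$ only the points at whose labels this derivative is non-zero.

When the steps for $f_i$ stop, all of its coordinates of some order $s_i$ are solved. There are at most $M$ steps in total. Let $\xi^*$ be any point of the final $\Xi'$. Parts 1 and 2 hold by construction.

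For part 3, let $\sigma$ be the product of the derivatives $\partial G_x/\partial x$ from all steps. For every solved $x$, the product $\sigma G_x$ vanishes at $u_\xi$ for *all* $\xi\in\Xi$. Indeed, a point with $\sigma(u_\xi)\ne0$ was never removed from $\Xi'$.

For a view $\omega$ of the net, the trivariate polynomial $(\sigma G_x)\circ\omega$ has degree at most $(M+1)\kappa\Delta d<p$. The view agrees at $p^3$ or more points of its line, so this polynomial is zero by Claim 9. If $\omega$ agrees at $\xi^*$, then $\sigma\circ\omega\ne0$, and therefore $G_x\circ\omega=0$. ◀

### 4.4 Graphs that are not colourable

It remains to pass from equal hash values to equal labels. For a collection $W$ of views, let $W(\xi)$ be the set of labels that its members give to $\xi$. Call $\xi$ *ambiguous* for $W$ if $|W(\xi)|\le8Q/p^2$ and some $t$ distinct labels in $W(\xi)$ have the same value under $\chi_\xi$.

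▶ **Claim 12.** *With probability $1-o(1)$, every collection of at most $Q^2/p^2$ views has fewer than $Q^2/8$ ambiguous points.*

**Proof.** Fix $W$. A given point is ambiguous with probability at most
$$(8Q/p^2)^t\,Q^{1-t}=(8/p)^t\le1/p,$$
independently of the other points. So the probability of $Q^2/8$ or more ambiguous points is at most $2^{Q^2}p^{-Q^2/8}$.

There are fewer than $2^{p^2}$ views, and hence at most $2^{Q^2}$ choices of $W$. The union bound gives failure probability at most $4^{Q^2}p^{-Q^2/8}=o(1)$. ◀

▶ **Lemma 13.** *Suppose the graph is not 3-colourable and the event of Claim 12 holds. Then every block covering at least half of the items contains more than $Q^2/p^2$ setups from each copy.*

**Proof.** Suppose some copy contributes at most $Q^2/p^2$ setups, and let $W$ be the views among them. From the covered points, discard:

- those with $|W(\xi)|>8Q/p^2$, of which there are at most $Q^2/8$ because $\sum_\xi|W(\xi)|\le Q|W|$;
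- the ambiguous points, of which there are fewer than $Q^2/8$;
- those for which a private setup of this copy is used, of which there are at most $Q^2/p^2$.

At least $Q^2/5$ points remain. Each is covered by some set $(\xi,\varphi)$. For each of the $p^4$ slopes, $W$ then contains a view through $\xi$ whose label hashes to $\varphi$; choose one such view.

These views give $\xi$ fewer than $t$ different labels. So one label $u_\xi$ is shared by at least $p^4/t$ of them. Join $\xi$ to those views. This defines a bipartite graph with at least $p^4Q^2/(5t)$ edges and at most $2Q^2$ vertices.

Repeatedly delete vertices of degree less than $p^3$. This removes at most $2p^3Q^2$ edges, so some edges survive. What remains is a net, contradicting Lemma 10. ◀

**Proof of Theorem 2.** Suppose the graph is not colourable. By Claim 12 and Lemma 13, with probability $1-o(1)$ every schedule leaves half of the items uncovered at time $Q^3/p^2$. Then $\mathrm{OPT}\ge Q^5/(2p^2)$. Compared with (3), the gap is at least
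$$\frac{Q}{4p^6}=\tfrac14\,m^{1/3-2/t}>m^{1/3-\varepsilon}.$$
A polynomial-time algorithm with ratio $m^{1/3-\varepsilon}$ would therefore decide 3-colourability, with bounded error, in time $2^{O(\nu^{19/20})}$. This contradicts randomized ETH. ◀

▶ **Corollary 14.** *Consider $\mathrm{MMSA}_4$ on circuits of size $N$ with $m$ AND gates below the root. It has a polynomial-time $O(m^{1/3}\log^3N)$-approximation. Under randomized ETH it has no polynomial-time $m^{1/3-\varepsilon}$-approximation for any fixed $\varepsilon>0$, even when $N\le2^{(\log m)^5}$.*

**Proof.** Read the upper OR gates as items, the lower AND gates as sets, the lower OR gates as demands, and the variables as jobs. Section 3.1 never uses the fact that a set demands itself. It therefore approximates the minimum price within $O(m^{1/3}\log^2N)$, and greedy covering loses one more logarithm.

For hardness, use a single copy of the setups of Section 4.2. A colourable graph needs at most $p^4Q$ true variables. Otherwise, with probability $1-o(1)$, more than $Q^2/p^2$ are needed, by Lemma 13. ◀

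## 5 Related work

Without precedence constraints, Min Sum Set Cover has approximation threshold 4 [10]. Happach and Schulz [14] study related scheduling problems with OR-constraints. Szyfelbein and Dereniowski [20] extend the square-root bound of [18], up to logarithmic factors, to partial covering and decision trees.

Goldwasser and Motwani [11] and Erlebach, Kääb and Möhring [9] prove Label Cover-hardness for general AND/OR scheduling. Dinur and Safra [8] prove NP-hardness of factor $2^{\log^{1-o(1)}N}$ for $\mathrm{MMSA}_3$. Their result indicates why ASMSSC is a natural last level for guarantees in terms of $m$. If setups may have AND-prerequisites of their own, a single set already encodes $\mathrm{MMSA}_3$.

Section 4 draws on several known algebraic ideas.

- Certifying that a polynomial vanishes on a grid by exhibiting quotients comes from [1, 3].
- Differentiating a vanishing polynomial of least degree is the key step in the solution of the joints problem [16].
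- Arora and Sudan [2] use interpolation and Hensel lifting to pass from lines to a global polynomial.
- Interpolating a differential equation and solving it by power series is how multiplicity codes are list-decoded [12, 17].
- The substitution in Claim 9 is familiar from Parvaresh–Vardy codes [19].

Our additions are Lemma 10, which recovers a global solution from very sparse agreement, and the use of an OR-layer to keep the long labels out of the count of sets.
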